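\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{\bf A Short Proof of Consistency for\\ Deep Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep dimension reduction learns a representation of a predictor by rewarding its
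distance covariance with the response and penalizing its $f$-divergence from a
Gaussian law. The main theorem of Huang, Jiao, Liao, Liu and Yu states that the
excess risk of the resulting neural network estimator tends to zero. We give a
short proof. One explicit formula supplies all the approximating networks, a
one-line identity controls the divergence, and one symmetrization handles the
whole empirical objective. The only non-elementary input is Warren's bound on
the sign patterns of polynomials. We also observe that the original hypotheses
are mutually incompatible. Our estimates do not rely on this, and they hold
under weaker hypotheses that can be satisfied.
\end{abstract}

\section{Introduction}

Prediction from high-dimensional data often starts by replacing the predictor
with a few features that keep its information about the response. Sufficient
dimension reduction expresses this aim through conditional independence. It was
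developed for linear features by \citet{li1991} and for general nonlinear
features by \citet{lee2013}. The deep dimension reduction (DDR) method of
\citet{huang2024} models the features by a ReLU network and uses a second
network to push their distribution toward the standard Gaussian. Related methods
are based on mutual information \citep{zheng2022}, martingale difference
divergence \citep{chen2024,ge2026} and energy distance \citep{zhou2025}.

The theoretical guarantee for DDR is the consistency theorem of
\citet[Theorem~4.1]{huang2024}; we use the numbering of the arXiv version. Its
proof takes nine lemmas. It draws on the approximation theorem of
\citet{shen2020}, a randomization theorem for $U$-processes \citep{delapena1999},
a bound on covering numbers by the pseudo-dimension \citep{anthony1999}, and the
pseudo-dimension bounds of \citet{bartlett2019}. One step, the continuity of the
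divergence at the target (their Lemma~8.5), is only sketched.

We give a proof in four short lemmas that needs none of these results. It rests
on three simplifications.
\begin{itemize}
\item The divergence is controlled by using the density ratio as its own test
function. This settles the sketched step with an explicit inequality.
\item Both networks are constructed as minima of finitely many cones. Since the
theorem asserts no rate, their sizes never have to be computed.
\item The two parts of the empirical objective are treated as a single
$U$-statistic. Its uniform deviation is bounded by counting rounded network
outputs.
\end{itemize}

Section~\ref{sec:setup} recalls the estimator. Section~\ref{sec:cons} states the
theorem, examines its hypotheses and gives the more general form that we prove.
Section~\ref{sec:concl} lists what remains open. The proofs are in the appendix.

\section{Sufficient representation and its estimation}\label{sec:setup}

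Let $X$ take values in $\cX\subseteq\real^p$ and $Y$ in $\real^q$. Write
$\gamma$ for the standard Gaussian measure on $\real^d$, $\mu_Z$ for the law of
$Z$, and $\|\cdot\|$ for the Euclidean norm. The target is a map
$R^*:\cX\to\real^d$ with
\begin{equation}\label{target}
X\indep Y\mid R^*(X),\qquad R^*(X)\sim\gamma .
\end{equation}

\subsection{Population objective function}

For variables with finite second moments, the squared distance covariance of
\citet{szekely2007} is given by
\[
\cV[Z,Y]=\E\big[\|Z_1-Z_2\|\,b\big],\qquad
b=\|Y_1-Y_2\|-2\|Y_1-Y_3\|+\|Y_3-Y_4\|,
\]
where the $(Z_i,Y_i)$ are independent copies of $(Z,Y)$. Let
$f:\real^+\to\real$ be convex and differentiable with $f(1)=0$, and let
$f^*(t)=\sup_x\{tx-f(x)\}$. For $\lambda\ge0$, the risk of a representation $R$
is
\[
\cL(R)=-\cV[R(X),Y]+\lambda\int f(r)\,d\gamma,\qquad
r=\frac{d\mu_{R(X)}}{d\gamma}.
\]

\subsection{Empirical objective function}

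Let $O_i=(X_i,Y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,W)$,
where $W\sim\gamma$ is independent of $(X,Y)$. Let $\bR$ be a class of ReLU
networks $\real^p\to\real^d$ (representers) and $\bD$ a class of ReLU networks
$\real^d\to\real$ (discriminators). Both depend on $n$, and so may $\lambda$.
The depth of a network is its number of hidden layers, the width is the largest
number of units in a hidden layer, and the size is the number of weights and
biases. Define
\[
k_{R,D}(O_1,\dots,O_4)=-\|R(X_1)-R(X_2)\|\,b
+\lambda\{D(R(X_1))-f^*(D(W_1))\}.
\]
Let $J(R,D)=\E k_{R,D}$, and let $\widehat J(R,D)$ be the average of $k_{R,D}$
over all ordered quadruples of observations with distinct indices. The empirical
objective of DDR is\footnote{\citet{huang2024} use the symmetrized distance
covariance kernel, which gives the same statistic. Put
$\alpha_{ij}=\|Z_i-Z_j\|$ and $\beta_{ij}=\|Y_i-Y_j\|$. Let
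$\Sigma_2,\Sigma_3,\Sigma_4$ be the sums of $\alpha_{ij}\beta_{ij}$,
$\alpha_{ij}\beta_{ik}$, $\alpha_{ij}\beta_{kl}$ over distinct indices in
$\{1,2,3,4\}$. Their kernel is
$\frac14\Sigma_2+\frac1{24}(2\Sigma_2+4\Sigma_3+\Sigma_4)
-\frac14(\Sigma_2+\Sigma_3)=\frac1{24}(2\Sigma_2-2\Sigma_3+\Sigma_4)$,
the average of $\alpha_{12}b$ over the 24 orderings.}
\[
\widehat\cL(R)=\sup_{D\in\bD}\widehat J(R,D).
\]
The estimator $\widehat R$ is a measurable minimizer of $\widehat\cL$ over
$\bR$. We need only
$\widehat\cL(\widehat R)\le\inf_{\bR}\widehat\cL+1/n$, so the infimum does not
have to be attained.

\section{Consistency}\label{sec:cons}

The assumptions of \citet{huang2024} are the following, with constants that do
not depend on $n$.
\begin{enumerate}
\item[(A1)] $R^*$ is $L_1$-Lipschitz.
\item[(A2)] For each $R\in\bR$, the ratio $r=d\mu_{R(X)}/d\gamma$ exists, is
$L_2$-Lipschitz, and takes values in $[c_1,c_2]\subset(0,\infty)$.
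\item[(A3)] $X$ has a density on $\cX=[-B_1,B_1]^p$, and $\|Y\|\le C_1$ almost
surely.
\end{enumerate}
Put $B_2=\max\{|f'(c_1)|,|f'(c_2)|\}$ and $B_3=\max_{|t|\le2B_2}|f^*(t)|$. As in
that paper, $B_3$ is taken to be finite, which is automatic for the
Kullback--Leibler divergence used there. Their classes consist of all networks
within the following limits.
\begin{enumerate}
\item[(N1)] For $\bR$: depth $\cH=O(\log n)$, width
$\cW=O(n^{p/(2p+4)}/\log n)$, size $\cS=O(dn^{p/(p+2)}/\log^4(npd))$, and
$\|R\|_\infty\le2\|R^*\|_\infty$, with suprema over $\cX$.
\item[(N2)] For $\bD$: depth $\tilde\cH=O(\log n)$, width
$\tilde\cW=O(n^{d/(2d+4)}/\log n)$, size
$\tilde\cS=O(n^{d/(d+2)}/\log^4(npd))$, and $\|D\|_\infty\le2B_2$.
\end{enumerate}
The six limits are meant to grow at the displayed orders. Beyond the upper
bounds, we use only that they tend to infinity.

\begin{theorem}[\citealp{huang2024}]\label{thm:orig}
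If $\lambda=O(1)$ and (A1)--(A3), (N1) and (N2) hold, then
$\E[\cL(\widehat R)-\cL(R^*)]\to0$.
\end{theorem}

\begin{remark}\label{rem:vac}
Read literally, Theorem~\ref{thm:orig} is true because its hypotheses cannot all
hold. By (A1) and (A3), $R^*(X)$ is bounded, so it is not Gaussian. Also, the
class in (N1) contains the zero network, which violates (A2).
\end{remark}

This observation says nothing about the estimator. The substance of the original
proof is an upper bound on $\cL(\widehat R)-\cL(R^*)$. No lower bound is derived
there, since $R^*$ is regarded as a minimizer of $\cL$. We prove the upper bound
under weaker conditions that remove both conflicts: $X$ and the representers may
be unbounded, and $\bR$ may be a subclass of the networks of a given size.
\begin{enumerate}
\item[(B1)] $\|Y\|\le C_1$ almost surely, and $\|R(x)\|\le F(x)$ for all
$x\in\cX$ and $R\in\bR$, where $F$ is a fixed function with $\E F(X)^2<\infty$.
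\item[(B2)] $\inf_{R\in\bR}\E\|R(X)-R^*(X)\|\to0$.
\item[(B3)] $\bR$ is any set of networks of depth at most $\cH$ and size at most
$\cS$. The class $\bD$ consists of all networks with $\|D\|_\infty\le2B_2$ whose
depth, width and size are at most $\tilde\cH,\tilde\cW,\tilde\cS$. These three
limits tend to infinity, and $(\cH+\tilde\cH)(\cS+\tilde\cS)\log n=o(n)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
If $\lambda=O(1)$ and (A2) and (B1)--(B3) hold, then, with $t_+=\max\{t,0\}$,
\[
\E\Big[\cL(\widehat R)-\inf_{\bR}\cL\Big]\to0
\qquad\text{and}\qquad
\E\big[\{\cL(\widehat R)-\cL(R^*)\}_+\big]\to0 .
\]
In particular, if $R^*$ minimizes $\cL$, or merely $\cL(R^*)\le\inf_{\bR}\cL$,
then $\E|\cL(\widehat R)-\cL(R^*)|\to0$.
\end{theorem}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.
Section~\ref{sec:deduce} derives (B1)--(B3) from the original hypotheses without
using their incompatibility. Section~\ref{sec:example} gives a model that
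satisfies all the hypotheses of Theorem~\ref{thm:main}. That model also shows
that the minimality of $R^*$ does not follow from \eqref{target}, and that it
cannot be dropped from the last assertion.

Several later papers analyze objectives of this kind. \citet{zheng2022} prove
consistency for a mutual information criterion under an analogue of (A2), and
obtain error bounds from a chaining inequality for $U$-processes.
\citet{zhou2025} obtain a rate when the $f$-divergence is replaced by the energy
distance, which needs no discriminator. \citet{ge2026} write a different
penalized criterion, also without a discriminator, as one $U$-statistic of order
four. The survey of \citet{jiao2026} outlines the analysis of DDR itself. It
splits the statistical error into three terms and names stability of the
divergence as a required ingredient.

The devices we use have earlier sources. The minimum of cones is the extension
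formula of \citet{mcshane1934}, which \citet{beck2019} used for ReLU
approximation. Averaging over independent blocks is due to
\citet{hoeffding1963}, and \citet{clemencon2008} applied it to empirical risk
minimization. The layer-by-layer count follows \citet{bartlett1998} and
\citet{bartlett2019}. Lemma~\ref{lem:cont} is an elementary case of the
principle that transport distances control stronger distances between smooth
densities; see \citet{polyanskiy2016} and \citet{chae2020}. Our contribution is
to show that these devices suffice for the whole theorem.

\section{Conclusion and future work}\label{sec:concl}

The risk bound for DDR needs little from the theory of neural networks. It is
enough that the classes eventually contain suitable fixed approximants and that
their rounded outputs on the sample take $e^{o(n)}$ values. The Gaussian form of
$\gamma$ is not used, so the proof of Theorem~\ref{thm:main} also applies to a
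uniform reference law on a cube.

Like the original theorem, our result gives no rate and concerns the risk rather
than the map $\widehat R$. Condition (A2) remains a strong restriction on $\bR$.
It would be useful to find a practical architecture that enforces it, and to
describe the models in which a sufficient representation minimizes $\cL$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Consider the two approximation errors and the statistical error
\begin{gather*}
e_n=\inf_{R\in\bR}|\cL(R)-\cL(R^*)|,\qquad
a_n=\sup_{R\in\bR}\Big|\cL(R)-\sup_{D\in\bD}J(R,D)\Big|,\\
\Delta_n=\sup_{R\in\bR,\,D\in\bD}|\widehat J(R,D)-J(R,D)|.
\end{gather*}
Since $|\widehat\cL-\cL|\le a_n+\Delta_n$ on $\bR$, we have
\[
0\le\cL(\widehat R)-\inf_{\bR}\cL\le2a_n+2\Delta_n+1/n,
\qquad \inf_{\bR}\cL-\cL(R^*)\le e_n .
\]
It therefore suffices to show that $e_n$, $a_n$ and $\E\Delta_n$ tend to zero.

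Note that $|b|\le4C_1$, and that $|f'|\le B_2$ on $[c_1,c_2]$ because $f'$ is
monotone. On $[-2B_2,2B_2]$ the function $f^*$ is finite, convex and lower
semicontinuous, hence continuous. Let $\omega$ be its modulus of continuity
there. For fixed layer widths, $k_{R,D}$ and $J$ are continuous in the
parameters of $(R,D)\in\bR\times\bD$. The random suprema below thus reduce to
countable ones and are measurable.

\bigskip\noindent\textbf{A. The approximation error}

\begin{lemma}\label{lem:cont}
For $R\in\bR$ and $\delta=\E\|R(X)-R^*(X)\|$,
\[
|\cL(R)-\cL(R^*)|\le8C_1\delta+\lambda B_2\sqrt{L_2\delta}.
\]
Hence $e_n\to0$ by (B2).
\end{lemma}

\begin{proof}
By the triangle inequality and $|b|\le4C_1$, the two distance covariances differ
by at most $8C_1\delta$. The divergence term of $R^*$ is zero. Since $R(X)$ has
law $r\,d\gamma$ and $R^*(X)$ has law $\gamma$,
\[
\int(r-1)^2\,d\gamma=\int r^2\,d\gamma-\int r\,d\gamma
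=\E\big[r(R(X))-r(R^*(X))\big]\le L_2\delta .
\]
As $\int r\,d\gamma=1$, we have $1\in[c_1,c_2]$, so $|f(r)|\le B_2|r-1|$. The
Cauchy--Schwarz inequality gives $\int|f(r)|\,d\gamma\le B_2\sqrt{L_2\delta}$.
\end{proof}

\begin{lemma}\label{lem:cones}
Fix a nonempty compact set $Q\subset\real^\ell$, $\eps>0$ and $K,B\ge0$. There
is one ReLU architecture with the following property. If $g:Q\to[-B,B]$
satisfies $|g(z)-g(z')|\le\eps+K\|z-z'\|_1$, then some network $\bar g$ with
this architecture has $|\bar g|\le B$ on $\real^\ell$ and $|\bar g-g|\le3\eps$
on $Q$.
\end{lemma}

\begin{proof}
Choose finitely many $z_j\in Q$ so that every $z\in Q$ has
$K\|z-z_j\|_1\le\eps$ for some $j$, and put
\[
\bar g(z)=\min\Big\{B,\ \min_j\big[g(z_j)+K\|z-z_j\|_1\big]\Big\}.
\]
Clearly $|\bar g|\le B$. For $z\in Q$, every term of the minimum is at least
$g(z)-\eps$, and the term of the nearest $z_j$ is at most $g(z)+3\eps$. The
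identities $t=t_+-(-t)_+$, $|t|=t_++(-t)_+$ and $\min\{s,t\}=s-(s-t)_+$ express
$\bar g$ as a network whose architecture depends only on $\ell$ and the number
of points.
\end{proof}

\begin{lemma}\label{lem:disc}
$a_n\to0$.
\end{lemma}

\begin{proof}
Let $R\in\bR$ and $g=f'\circ r$, so that $|g|\le B_2$. We have
$f(r)\ge rt-f^*(t)$ for every $t$, with equality at $t=g$ by convexity. Hence,
for every $D\in\bD$,
\begin{equation}\label{gap}
0\le\cL(R)-J(R,D)=\lambda\int\{r(g-D)+f^*(D)-f^*(g)\}\,d\gamma .
\end{equation}
Fix $\eps>0$ and a closed cube $Q$ with $\gamma(Q^c)\le\eps$. The derivative of
a differentiable convex function is continuous, so there is $\tau>0$ such that
$|f'(s)-f'(t)|\le\eps$ for $s,t\in[c_1,c_2]$ with $|s-t|\le\tau$. By (A2),
\[
|g(z)-g(z')|\le\eps+(2B_2L_2/\tau)\|z-z'\|_1 .
\]
Take $D=\bar g$ from Lemma~\ref{lem:cones} with $B=B_2$. Its architecture
depends on neither $R$ nor $n$. So for all large $n$ we have $D\in\bD$ for every
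$R\in\bR$. Splitting the integral in \eqref{gap} over $Q$ and $Q^c$ then gives
\[
a_n\le\lambda\{3c_2\eps+\omega(3\eps)+(2c_2B_2+2B_3)\eps\}.
\]
Since $\lambda$ is bounded and $\eps$ is arbitrary, $a_n\to0$.
\end{proof}

\bigskip\noindent\textbf{B. The statistical error}

\medskip
We use the following form of the bound of \citet{warren1968}; see
\citet[Lemma~1]{bartlett1998} or \citet[Theorem~8.3]{anthony1999}. If
$P_1,\dots,P_M$ are real polynomials of degree at most $H$ in $S\le M$
variables, then
\begin{equation}\label{warren}
\#\big\{(\mathbf 1\{P_i(\theta)>0\})_{i\le M}:\theta\in\real^S\big\}
\le2(2eMH/S)^S .
\end{equation}
We also use the usual maximal inequality. If $\sigma$ is a vector of independent
random signs and $v_1,\dots,v_N$ are vectors of norm at most $A$, then
\begin{equation}\label{max}
\E\max_i|\langle\sigma,v_i\rangle|\le A\sqrt{2\log(2N)} .
\end{equation}
This follows by optimizing over $t>0$ in
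$\exp(t\,\E\max_i|\langle\sigma,v_i\rangle|)\le2Ne^{t^2A^2/2}$, which holds by
Jensen's inequality and $\cosh u\le e^{u^2/2}$.

\begin{lemma}\label{lem:stat}
$\E\Delta_n\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: independent blocks.} Let $m=\lfloor n/4\rfloor$ and
$T_j=(O_{4j-3},\dots,O_{4j})$. Averaging $m^{-1}\sum_{j\le m}k_{R,D}(T_j)$ over
all permutations of the sample gives $\widehat J(R,D)$. Every permuted sample
has the same law, so
\begin{equation}\label{sym}
\E\Delta_n\le\E\sup_{R,D}\Big|\frac1m\sum_{j=1}^mk_{R,D}(T_j)-J(R,D)\Big|
\le2\,\E\sup_{R,D}\Big|\frac1m\sum_{j=1}^m\sigma_jk_{R,D}(T_j)\Big| .
\end{equation}
The second inequality is ordinary symmetrization. Replace $J$ by the average
over independent copies $T_j'$, using Jensen's inequality, and swap $T_j$ with
$T_j'$ when $\sigma_j=-1$.

\emph{Step 2: counting.} Fix the sample, and put $H=\cH+\tilde\cH+2$ and
$S=\cS+\tilde\cS$. Run $R$ on the $X_i$, and then run $D$ on the $R(X_i)$ and
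the $W_i$. This computation has at most $H$ affine layers. The \emph{record} of
$(R,D)$ lists the layer widths and states
\begin{itemize}
\item which inputs to the hidden units are positive;
\item which of the levels $lF(X_i)/n$, $l=-n,\dots,n$, each coordinate of
$R(X_i)$ exceeds;
\item which of the levels $2B_2l/n$, $l=-n,\dots,n$, each $D(R(X_i))$ and
$D(W_i)$ exceeds.
\end{itemize}
There are at most $(S+1)^H$ choices of widths. A layer has at most $S$ units, so
it contributes at most $2n(2n+1)S\le6n^2S$ comparisons. Given the record of the
earlier layers, each earlier hidden unit is known to return either zero or its
input. The quantities compared in the current layer are therefore fixed
polynomials of degree at most $H$ in the at most $S$ parameters. Applying
\eqref{warren} with $M=6n^2S$ to one layer after another bounds the number of
records by
\[
N=(S+1)^H\{2(12en^2H)^S\}^H .
\]
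By (B3), $\log N=O(HS\log n)=o(n)$.

\emph{Step 3: a finite maximum.} Put $G_j=1+F(X_{4j-3})+F(X_{4j-2})$. Then
$|k_{R,D}(T_j)|\le CG_j$, where $C=4C_1+(2B_2+B_3)\sup_n\lambda$. For two pairs
with the same record, the values of $k_{R,D}(T_j)$ differ by at most
$\eta_nG_j$, where
\[
\eta_n=4C_1\sqrt d/n+\lambda\{2B_2/n+\omega(2B_2/n)\}\to0 .
\]
Choose one pair for each record and apply \eqref{max} conditionally on the
sample. By \eqref{sym} and Jensen's inequality,
\begin{align*}
\E\Delta_n
&\le2\,\E\bigg[\frac{\eta_n}m\sum_{j=1}^mG_j
+\frac Cm\Big(2\log(2N)\sum_{j=1}^mG_j^2\Big)^{1/2}\bigg]\\
&\le2(\E G_1^2)^{1/2}\Big\{\eta_n+C\sqrt{2\log(2N)/m}\Big\}\to0 .\qedhere
\end{align*}
\end{proof}

Lemmas~\ref{lem:cont}, \ref{lem:disc} and \ref{lem:stat} prove
Theorem~\ref{thm:main}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:orig}}\label{sec:deduce}

Condition (B1) holds with the constant $F=2\|R^*\|_\infty$. Condition (B3) holds
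because the depths are $O(\log n)$ and the sizes are $O(n^\kappa)$ for some
$\kappa<1$. For (B2), apply Lemma~\ref{lem:cones} to each coordinate of $R^*$,
with $Q=\cX$, $K=L_1$ and $B=\|R^*\|_\infty$. Placing the $d$ networks side by
side gives a network $\bar R$ with $\|\bar R-R^*\|_\infty\le3\sqrt d\,\eps$. For
small $\eps$ it satisfies $\|\bar R\|_\infty\le2\|R^*\|_\infty$, since
$R^*\ne0$. It does not depend on $n$, so it lies in $\bR$ for all large $n$.
This proves (B2).

Theorem~\ref{thm:main} now shows that the positive part of
$\cL(\widehat R)-\cL(R^*)$ tends to zero in mean. The negative part is zero when
$R^*$ minimizes $\cL$, as \citet{huang2024} intend. If minimality is not read
into the statement, no further case arises, by Remark~\ref{rem:vac}. This is our
only use of that remark. \hfill$\Box$

\subsection{An example}\label{sec:example}

Let $p=2$, $d=1$, $\cX=\real^2$ and $f(x)=x\log x$, and let $Y$ be uniform on
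$\{0,1\}$. Put $A_1=(0,\infty)$ and $A_2=\{t:|t|>a\}$, where $a$ is chosen so
that $\gamma(A_2)=1/2$. Given $Y$, draw the coordinates $X^{(1)},X^{(2)}$
independently. The law of $X^{(l)}$ is $\gamma$ conditioned on $A_l$ if $Y=1$,
and on $A_l^c$ if $Y=0$. Each coordinate is standard normal and determines $Y$.
So both coordinate maps $R_1,R_2$ satisfy \eqref{target} and (A1).

Let $\bR$ consist of the networks within the depth, width and size limits of
(N1) for which $|R(x)|\le1+\|x\|$ and $R(X)\sim\gamma$. Let $\bD$ be as in (N2).
Then (A2) holds with $r\equiv1$, and (B1)--(B3) hold for either choice
$R^*=R_1$ or $R^*=R_2$.

To compare the two, let $Z=R(X)\sim\gamma$, $s=2Y-1$ and
$I_i(t)=\mathbf 1\{Z_i\le t\}$. We have $\E[b\mid O_1,O_2]=-s_1s_2/2$ and
$|Z_1-Z_2|=\int(I_1+I_2-2I_1I_2)\,dt$. Since $\E s=0$,
\[
\cV[Z,Y]=\int\big(\E[s\,\mathbf 1\{Z\le t\}]\big)^2dt
\le\int\min\{\Phi(t),1-\Phi(t)\}^2\,dt,
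\]
where $\Phi$ is the standard normal distribution function and the inequality
holds between the integrands. Equality holds for $Z=X^{(1)}$, because then $s$
is the sign of $Z$. The inequality is strict for $Z=X^{(2)}$, because the left
integrand is continuous and vanishes at $t=0$. Thus
$\inf_{\bR}\cL=\cL(R_1)<\cL(R_2)$.

With $R^*=R_1$, every hypothesis of Theorem~\ref{thm:main} holds, including
minimality. With $R^*=R_2$, the theorem shows that
$\E[\cL(\widehat R)-\cL(R^*)]$ tends to the negative constant
$\cL(R_1)-\cL(R_2)$. In particular, contrary to Theorem~3.2 of
\citet{huang2024}, a map satisfying \eqref{target} need not minimize $\cL$ among
Gaussian representations.

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
Anthony, M. and Bartlett, P.~L. (1999). \emph{Neural Network Learning:
Theoretical Foundations}. Cambridge University Press.

\bibitem[Bartlett et~al.(2019)]{bartlett2019}
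Bartlett, P.~L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{J. Mach. Learn. Res.} 20(63), 1--17.

\bibitem[Bartlett et~al.(1998)]{bartlett1998}
Bartlett, P.~L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension
bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 2159--2173.

\bibitem[Beck et~al.(2019)]{beck2019}
Beck, C., Jentzen, A. and Kuckuck, B. (2019). Full error analysis for the
training of deep neural networks. arXiv:1910.00121.

\bibitem[Chae and Walker(2020)]{chae2020}
Chae, M. and Walker, S.~G. (2020). Wasserstein upper bounds of the total
variation for smooth densities. \emph{Statist. Probab. Lett.} 163, 108771.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, Y., Jiao, Y., Qiu, R. and Yu, Z. (2024). Deep nonlinear sufficient
dimension reduction. \emph{Ann. Statist.} 52, 1201--1226.

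\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon2008}
Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical
minimization of $U$-statistics. \emph{Ann. Statist.} 36, 844--874.

\bibitem[de~la Pe\~na and Gin\'e(1999)]{delapena1999}
de~la Pe\~na, V.~H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to
Independence}. Springer.

\bibitem[Ge et~al.(2026)]{ge2026}
Ge, Y., Wu, S. and Huang, J. (2026). Learning deep sufficient representation
with privacy guarantee. arXiv:2612.22609.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Huang et~al.(2024)]{huang2024}
Huang, J., Jiao, Y., Liao, X., Liu, J. and Yu, Z. (2024). Deep dimension
reduction for supervised representation learning. \emph{IEEE Trans. Inform.
Theory} 70, 3583--3598. arXiv:2006.05865 (2020).

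\bibitem[Jiao et~al.(2026)]{jiao2026}
Jiao, Y., Wu, P., Yang, J.~Z. and Zhang, P. (2026). Error analysis of deep
learning. arXiv:2611.23321.

\bibitem[Lee et~al.(2013)]{lee2013}
Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear
sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.}
41, 221--249.

\bibitem[Li(1991)]{li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{J. Amer. Statist. Assoc.} 86, 316--327.

\bibitem[McShane(1934)]{mcshane1934}
McShane, E.~J. (1934). Extension of range of functions. \emph{Bull. Amer. Math.
Soc.} 40, 837--842.

\bibitem[Polyanskiy and Wu(2016)]{polyanskiy2016}
Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer
bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62,
3992--4002.

\bibitem[Shen et~al.(2020)]{shen2020}
Shen, Z., Yang, H. and Zhang, S. (2020). Deep network approximation
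characterized by number of neurons. \emph{Commun. Comput. Phys.} 28, 1768--1811.

\bibitem[Sz\'ekely et~al.(2007)]{szekely2007}
Sz\'ekely, G.~J., Rizzo, M.~L. and Bakirov, N.~K. (2007). Measuring and testing
dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

\bibitem[Warren(1968)]{warren1968}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133, 167--178.

\bibitem[Zheng et~al.(2022)]{zheng2022}
Zheng, S., Lin, Y. and Huang, J. (2022). Deep sufficient representation learning
via mutual information. arXiv:2207.10772.

\bibitem[Zhou et~al.(2025)]{zhou2025}
Zhou, X., Ip, C.~Y. and Huang, J. (2025). Fair sufficient representation
learning. arXiv:2504.01030.

\end{thebibliography}
\end{document}
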